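# On Scalar-Linear Network Codes and Cutwidth – Faster Algorithms and Matching Lower Bounds under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim's inner bound on the linear coding capacity region is computed by repeatedly finding a minimum cost scalar-linear network code. For $k$ messages, a field of size $q$ and a given topological order of cutwidth $\Phi$, his algorithm for this problem takes time $q^{2k\Phi}$, up to polynomial factors. We determine how far it can be improved. Our running-time lower bounds assume the Strong Exponential Time Hypothesis (SETH).

In our algorithms, we reduce the time to $(P+1)^\Phi$, where $P=(q^k-1)/(q-1)$. When every message has one source, we obtain time $q^{\Phi^2+\Phi}$, regardless of the number of messages.

In our lower bounds, we show that for every fixed field, even the solvability of multiple unicast networks cannot be decided in time $q^{(1-\varepsilon)\Phi^2}$. For every fixed $q$ and $k$, the base $P+1$ is optimal, even for multicast. For fixed $q$ and $k$ proportional to $\Phi$, membership in the inner bound itself cannot be decided in time $q^{(1-\varepsilon)k\Phi}$. We also prove an unconditional lower bound on the information that a dynamic program must carry across a cut.

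# Chapter 1. Introduction

A network code can be built one node at a time, in topological order. At each stage, the finished part affects the rest only through the edges that cross between them. This suggests that narrow networks are easy, however long they are. Kim [11] gave a dynamic program along these lines, used it to compute an inner bound on the linear coding capacity region, and asked for an efficient algorithm. In this work, we find the best possible dependence on the width, assuming SETH. The main point is that $\Phi$ edges can store a $\Phi\times\Phi$ matrix in their coding vectors, and that the rest of the network can read almost all of its entries using only a constant number of further edges.

## 1.1 Network Coding Model

We follow [11], with a binary alphabet so that every finite field is allowed. We write $\langle\cdot\rangle$ for linear span.

**Definition 1 (Network).** A *network* is a directed acyclic multigraph $(V,E)$ together with a set $\mu$ of $k$ messages. Each node $v$ generates a set $S(v)\subseteq\mu$ and demands a set $R(v)\subseteq\mu\setminus S(v)$. Every message is generated and demanded somewhere.

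In a general network, a message may have several sources. In a *multiple multicast* network, each message has exactly one source. In a *multiple unicast* network, it also has exactly one receiver. In a *multicast* network, one node generates all the messages and every receiver demands all of them. (In [11], this last term is reserved for $k=1$.)

**Definition 2 (Scalar-Linear Solution).** Let $F$ be a field of size $q$, and identify the messages with the standard basis of $F^k$. Given vectors $\phi(e)\in F^k$ on the edges, the space *available* at $v$ is spanned by $S(v)$ and the vectors on the in-edges of $v$. We call $\phi$ a *solution* if, for each $v$, this space contains $R(v)$ and the vectors on the out-edges of $v$. An edge is *used* if its vector is nonzero. The network is *solvable over $F$* if it has a solution.

**Definition 3 (Minimum Cost Problem).** Given a network, a field and rational edge lengths $l(e)\ge0$, find a solution whose used edges have minimum total length, or report that no solution exists.

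**Definition 4 (Cutwidth).** A topological order of the nodes is part of the input. Let $E_i$ be the set of edges from the first $i$ nodes to the others. The *cutwidth* is $\Phi=\max_i|E_i|$.

**Definition 5 (Semi-Network Linear Coding Capacity Region).** A *partial solution* $W$ is a solution of the network restricted to a subset $\mu(W)$ of the messages. Given capacities $c(e)$, the region $\mathcal C'_l$ consists of the vectors $\sum_W x(W)\mathbf 1_{\mu(W)}$, where $x\ge0$ and the solutions using any edge $e$ have total weight at most $c(e)$. A *ray oracle* takes a direction $r\geq 0$ and returns the largest $\lambda$ with $\lambda r\in\mathcal C'_l$.

Throughout, $P=(q^k-1)/(q-1)$ is the number of one-dimensional subspaces of $F^k$. The notation $O^*$ hides factors polynomial in the input size, where the field contributes $O(\log q)$ bits. SETH [8] states that for each $\delta>0$ there is a $d$ such that $d$-SAT on $N$ variables has no $O^*(2^{(1-\delta)N})$ algorithm.

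## 1.2 Previous Works

Network coding began with Ahlswede et al. [1]. Koetter and Médard [13] expressed scalar-linear solvability by polynomial equations, and Dougherty et al. [4] showed conversely that networks can simulate polynomial equations. Lehman and Lehman [15] proved that solvability is NP-hard and related multicast to graph coloring. These reductions do not control the cutwidth.

Kim [11], and Kim and Médard [12], introduced $\mathcal C'_l$ and reduced its computation to the minimum cost problem. Algorithm `OracleSLinear_DP` of [11] solves that problem in time $O(q^{2k\Phi}|V|k\Phi^2)$ with $O(q^{k\Phi})$ table entries. We know of no later improvement, and of no lower bound in terms of $\Phi$.

Tight bounds under SETH for width parameters go back to Lokshtanov et al. [16]. For cutwidth, the obvious table is often far from optimal. For instance, graph coloring has a randomized algorithm with base 2 for any number of colors [10], and several connectivity problems have smaller bases than for treewidth [3]. Quadratic exponents are known to be necessary for some graph problems, by work of Bergougnoux et al. [2] and Lampis [14].

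The closest recent work is [6], on minrank and index coding for graphs of small treewidth. It proves under SETH that low-rank matrix completion over $\mathbb F_q$ has no $O^*(q^{(1/4-\varepsilon)w^2})$ algorithm, where $w$ is the pathwidth of the support graph. That parameter does not bound ours. In the usual network for an index coding instance, all sources precede the bottleneck and all receivers follow it, so solvability forces $\Phi\ge k$.

We borrow three ideas. Arithmetic by intersecting lines is due to von Staudt. Grouping Boolean variables and checking clauses along a colored path come from [16] and [9]. Replacing repeated demands by new messages comes from Dougherty and Zeger [5]. Their gadget holds an edge open between receivers of the same message, which would about double our width and lose a factor of four in the exponent. We therefore give a different gadget.

## 1.3 Our Results

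### 1.3.1 Algorithms

Chapter 2 contains the following upper bounds.

1. The minimum cost problem takes time $O^*((P+1)^\Phi)$, and solvability takes time $O^*(P^\Phi)$.
2. On multiple multicast networks, the minimum cost problem takes time $O^*(q^{\Phi^2+\Phi})$.
3. An exact ray oracle for $\mathcal C'_l$ takes time $O^*(2^k(P+1)^\Phi)$.

### 1.3.2 Lower Bounds

Chapter 3 proves the last column of Table 1. Here $\varepsilon,\rho>0$ are arbitrary constants and $c_0$ is an absolute constant.

*Table 1. Running times, up to polynomial factors.*

| Problem | Setting | Achieved | Impossible under SETH |
|---|---|---|---|
| Solvability, minimum cost | $q$ fixed; multiple unicast or multiple multicast | $q^{\Phi^2+\Phi}$ | $q^{(1-\varepsilon)\Phi^2}$ |
| Minimum cost | $q,k$ fixed; general or multicast | $(P+1)^\Phi$ | $(P+1-\varepsilon)^\Phi$ |
| Solvability | $q$ and $k\ge2$ fixed; general or multicast | $P^\Phi$ | $(P-\varepsilon)^\Phi$ |
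| Solvability, ray oracle | $q$ fixed; $k=\lceil\rho\Phi\rceil$ | $2^kq^{k\Phi}$ | $q^{(1-\varepsilon)k\Phi}$ |
| Solvability, ray oracle | $k\ge5$ and $\Phi\ge c_0+2$ fixed; field in the input | $q^{(k-1)\Phi}$ | $q^{(k-3)(\Phi-c_0)-\varepsilon}$ |

Two further results need no hypothesis. Solvability over an unspecified finite field is NP-hard with five messages and constant cutwidth. Also, a summary of the network before a cut needs $q^{(k-3)(\Phi-c_0)}$ bits in the worst case.

# Chapter 2. Algorithms for the Minimum Cost Problem

In this chapter, we give two shortest path formulations of the problem. The first avoids comparing all pairs of states on consecutive cuts. The second forgets messages that no later node demands.

## 2.1 General Networks

Only the span of each edge vector matters. Let $\Pi$ be the set of subspaces of $F^k$ of dimension at most one, so that $|\Pi|=P+1$. Layer $i$ of our state graph consists of all maps $E_i\to\Pi$. The first and last layers each have a single state.

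Let the $i$-th node $v$ have $\alpha$ in-edges, and put $G=\langle S(v)\rangle$. Write the states of layers $i-1$ and $i$ as $(\sigma,I)$ and $(\sigma,O)$. Here $I$ labels the in-edges of $v$, $O$ labels its out-edges, and $\sigma$ labels the edges that pass over $v$. Between the two layers we place states $(\sigma,U)$, where $U\supseteq G$ is a subspace stored in echelon form. We create only those that occur in the following arcs.

**Algorithm `OracleSLinear_Span`**

1. If $R(v)\subseteq G+\langle I\rangle$, join $(\sigma,I)$ to $(\sigma,G+\langle I\rangle)$ with length zero.
2. For each $(w_1,\dots,w_\alpha)\in\Pi^\alpha$ and $1\le j\le\alpha$, join $(\sigma,G+\langle w_1,\dots,w_j\rangle)$ to $(\sigma,G+\langle w_1,\dots,w_{j-1}\rangle)$ with length zero.
3. Join $(\sigma,G+\langle O\rangle)$ to $(\sigma,O)$, with length equal to the total length of the edges on which $O$ is nonzero.
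4. After doing this for every node, return a shortest path from the first layer to the last.

**Theorem 6.** *The minimum cost problem can be solved in time $O^*((P+1)^\Phi)$. Solvability can be decided in time $O^*(P^\Phi)$.*

*Proof.* We claim that $(\sigma,O)$ is reachable from $(\sigma,I)$ exactly when $G+\langle I\rangle$ contains $R(v)$ and $\langle O\rangle$. This is necessary because the arcs of Step 2 only shrink the subspace. For sufficiency, take a basis of $G+\langle O\rangle$ modulo $G$ and extend it to a basis of $G+\langle I\rangle$ modulo $G$. It has at most $\alpha$ elements. Padding it to length $\alpha$ gives the required arcs in Step 2.

Thus paths correspond to solutions, and lengths to costs. Each node contributes at most $(\Phi+2)(P+1)^\Phi$ arcs.

For solvability, delete the nodes that no source reaches, and reject if one of them has a demand. In any solution we may now replace each zero vector, in topological order, by a nonzero available vector. Available spaces only grow. We may therefore remove the zero subspace from $\Pi$, and pad bases by repeating a vector. ∎

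## 2.2 Multiple Multicast Networks

**Theorem 7.** *On multiple multicast networks, the minimum cost problem can be solved in time $O^*(q^{\Phi^2+\Phi})$.*

*Proof.* Reject if some message is demanded before its source. Assign the edges greedily to $\Phi$ slots, so that edges in a common $E_i$ have different slots. The slots hold vectors $y_1,\dots,y_\Phi$, initially zero. At a node $v$, a slot is *open* unless it belongs to an edge passing over $v$. A *run* does the following at each node.

1. Test that every message of $R(v)$ lies in the span of the open slots.
2. Apply any sequence of operations $y_i\leftarrow\lambda y_i$ and $y_i\leftarrow y_i+\lambda y_j$ to open slots, with $\lambda=0$ allowed.
3. *Introduce* each $m\in S(v)$ in turn, by adding arbitrary multiples of $m$ to the open slots.
4. Clear the open slots that have no out-edge of $v$, and pay for the out-edges whose slots are nonzero.

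The test in Step 1 may ignore $S(v)$, because the incoming vectors do not involve those messages. Every square matrix is a product of the operations in Step 2. Hence the runs that pass all tests give exactly the solutions, with the same costs.

Call a message *live* if it has been introduced and has a test still to come. Let $m_1,\dots,m_\ell$ be the live messages. Regarding vectors as linear forms, define the *state* to be
$$B=\{(y_1(z),\dots,y_\Phi(z),m_1(z),\dots,m_\ell(z)):z\in F^k\}.$$

The state determines the outcome of every test and which slots are nonzero. It can also be updated without further information. Steps 2 and 4 act linearly on $B$. Introducing a message with coefficient vector $\lambda$ replaces $B$ by $\{(y+t\lambda,u,t):(y,u)\in B,\ t\in F\}$. When a message stops being live, we delete its coordinate.

Let $U=\langle y_1,\dots,y_\Phi\rangle$. In a run that passes all tests, $U$ always contains the live messages. Indeed, all later vectors lie in $U$ plus the span of the messages not yet introduced, and this sum contains an introduced message only if $U$ does. We discard all states that violate this condition.

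For a remaining state, extend $m_1,\dots,m_\ell$ to a basis of $U$. The coordinates of the $y_i$ in this basis, padded with zeros, form a $\Phi\times\Phi$ matrix that determines $B$. So there are at most $q^{\Phi^2}$ states at each of the polynomially many stages of a run. Each has at most $q^\Phi+O(q\Phi^2)$ successors. Dijkstra's algorithm completes the proof. ∎

## 2.3 Implementation of the Ray Oracle

**Corollary 8.** *An exact ray oracle for $\mathcal C'_l$ can be implemented in time $O^*(2^k(P+1)^\Phi)$.*

*Proof.* As in [11], the dual linear program minimizes $\sum_e c(e)l(e)$ over $l,z\ge0$. Its constraints are $\sum_m r_mz_m\ge1$ and, for every partial solution $W$, that the cost of $W$ under $l$ is at least $\sum_{m\in\mu(W)}z_m$. We separate over them by applying Theorem 6 to each subset of the messages. The ellipsoid method [7] needs polynomially many separations. ∎

# Chapter 3. Lower Bounds

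In this chapter, we construct narrow networks that run programs on a matrix stored in their coding vectors. We then pass to multiple unicast networks and derive the main lower bounds. A separate construction gives the exact base when the number of messages is fixed.

## 3.1 Definitions

**Definition 9 (Span Circuit).** A *span circuit* is a list of gates of three kinds.

1. An *input gate* names a message and has that message as its value.
2. A *mixing gate* has earlier gates as arguments. Its value may be any vector in the span of their values.
3. A *test gate* has earlier gates as arguments, names one or more messages, and has no value. It passes if the messages lie in the span of its arguments.

An evaluation is *successful* if every test passes. A gate is *pending* at a position in the list if it lies before that position and is an argument of a gate after it. The *space* is the largest number of gates pending at one position. The *fan-in* is the largest number of arguments of a gate.

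**Lemma 10.** *A circuit of space $s$ and fan-in $d$ gives, in polynomial time, a network with $\Phi\le s+d$, in-degrees at most $d$ and out-degrees at most 2. Over any finite field, the network is solvable if and only if the circuit has a successful evaluation.*

*Proof.* Make each gate a node, with input gates as sources and test gates as receivers. If $u$ is an argument of $g_1,\dots,g_r$, in this order, add a path $u\to u_1\to\dots\to u_r$ and edges $u_j\to g_j$. Place $u_j$ between $g_j$ and the preceding gate. A cut then meets at most $s$ path edges and at most $d$ edges into the next gate.

Given a successful evaluation, send the value of $u$ on all the edges added for $u$. Given a solution, let the value of a mixing gate be the vector on the first edge of its path, or zero if it has no path. Every edge added for a gate carries a multiple of that gate's value, so the evaluation is valid and successful. ∎

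Note that in both directions, the first edge out of a mixing gate is used exactly when the gate is nonzero.

**Definition 11 (Program).** A *program* is a straight-line list of instructions with six scalar registers and a read-only matrix $M\in F^{h\times n}$. An instruction loads 0 or 1, guesses a scalar, adds, multiplies, reads a specified entry $M_{ij}$, or asserts that two registers are equal. The program *accepts* $M$ if some guesses make all its assertions true.

## 3.2 Networks from Programs

**Theorem 12 (Construction Method).** *There is an absolute constant $c_0$ with the following property. Given $h,n\ge2$ and a program $\Psi$, we can construct in polynomial time a circuit with $n+3$ messages, fan-in 2, space at most $h+c_0-2$ and one message per test. Its network has $\Phi\le h+c_0$, and for every finite field $F$:*

1. *the network is solvable over $F$ if and only if $\Psi$ accepts some matrix over $F$;*
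2. *one fixed edge is used by every partial solution $W$ with $\mu(W)\neq\emptyset$.*

*If $h\ge n$ and $\Psi$ reads no diagonal entry $M_{jj}$, the circuit can be chosen with exactly one input gate per message.*

*Proof.* The messages are $a,b,c,x_1,\dots,x_n$. We describe a *general version* and, for the last sentence of the theorem, a *one-source version*.

We use three abbreviations. To *choose* $w\in\langle L\rangle$, for a list $L$, we pass through $L$ with a chain of mixing gates that holds one partial sum. To *test* $m\in\langle L\rangle$, we choose $w\in\langle L\rangle$ and add a test gate for $m$ with argument $w$. For distinct $m,m'\in\{a,b,c\}$, the operation
$$\operatorname{Meet}(m,m';L)$$
chooses $w\in\langle L\rangle$, tests $m\in\langle w,m'\rangle$ and returns $w$. The test passes exactly when $w$ is a nonzero multiple of $m+tm'$ for some $t\in F$.

The circuit starts with input gates for $a,b,c$. In the general version, each occurrence of $x_j$ in a list is a new input gate, created when the chain reaches it. In the one-source version, we create input gates for $x_1,\dots,x_n$ once and keep them until Step 2 is complete.

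***Step 1 (bottleneck).*** Choose $g$ in the span of all the messages. For each message $m$, test that $m$ lies in the span of $g$ and the other messages.

These tests pass when $g$ is the sum of the messages. Every path from a source of $m$ to this test for $m$ contains the first edge out of $g$. This proves statement 2.

***Step 2 (memory).*** Choose $y_0\in\langle b,x_1,\dots,x_n\rangle$ and $y_1,\dots,y_h\in\langle a,x_1,\dots,x_n\rangle$. Their intended values are
$$y_0=b-\sum_j x_j,\qquad y_i=a+\sum_jM_{ij}x_j. \tag{3.1}$$

In the one-source version, we first choose $y_0,y_{n+1},\dots,y_h$, and then make $y_1,\dots,y_n$ in place, as follows. Regard the gates $x_1,\dots,x_n$ as $n$ rows and perform $2n^2$ rounds. A round goes through all ordered pairs $i\ne j$ and replaces row $i$ by a mixing gate on rows $i$ and $j$. By Gaussian elimination, the rounds can apply any invertible matrix. Finally, mix each row with $a$.

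From now on, the one-source version replaces each occurrence of $x_j$ in a list by a recovered copy: it chooses $w\in\langle a,y_1,\dots,y_n\rangle$, tests $x_j\in\langle w\rangle$, and uses $w$. In a successful evaluation, $w$ is a nonzero multiple of $x_j$.

***Step 3 (calibration).*** For each $j$, test
$$x_j\in\langle y_0,\ b,\ x_\ell\ (\ell\ne j)\rangle. \tag{3.2}$$
Choose $e\in\langle b,c\rangle$, and test $b\in\langle e,c\rangle$ and $c\in\langle e,b\rangle$. Choose $f\in\langle a,c\rangle$, and test $a\in\langle f,c\rangle$ and $c\in\langle f,a\rangle$.

In a successful evaluation, both coefficients of $e$ and both coefficients of $f$ are nonzero. Success is preserved by applying an invertible diagonal map to all values and then rescaling individual gates. We may therefore assume that
$$e=b+c,\qquad f=a-c.$$

***Step 4 (instructions).*** A register holding $t$ is represented by a gate $[t]$ whose value is a nonzero multiple of $a+tb$. The identities below hold up to nonzero multiples.

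- *Constants and guesses.* Take $[0]=a$ and $[1]=\operatorname{Meet}(a,b;e,f)$. A guess is $\operatorname{Meet}(a,b;a,b)$.

- *Product of $[s]$ and $[t]$.* Comparing coefficients shows that the results of the following three operations are attainable and forced:
$$u=\operatorname{Meet}(a,c;[s],e)=a-sc,\qquad v=\operatorname{Meet}(c,b;[t],f)=c+tb,$$
$$\operatorname{Meet}(a,b;u,v)=a+st\,b.$$

- *Equality of $[s]$ and $[t]$.* Choose $w\in\langle[s],c\rangle$. Test $a\in\langle w,b,c\rangle$ and $c\in\langle w,[t]\rangle$. The first test forces $w=a+sb+\gamma c$ for some $\gamma$. The second then passes exactly when $s=t$ and $\gamma\ne0$.

- *Sum of $[s]$ and $[t]$.* Form $u=a-tc$ as above and choose $w\in\langle u,b\rangle$. Assert that $\operatorname{Meet}(a,b;w,c)$ equals $[s]$. This succeeds exactly when $w=a+sb-tc$. Return $\operatorname{Meet}(a,b;w,e)=a+(s+t)b$.

- *Reading $M_{ij}$.* Return $\operatorname{Meet}(a,b;\ y_i,\ y_0,\ x_\ell\ (\ell\ne j))$.

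This completes the circuit. Outside the $h$ memory rows, only a bounded number of gates are pending at any time: $a,b,c,g,e,f,y_0$, the registers, and the temporaries of one instruction. This gives $c_0$. It remains to prove statement 1.

*(Acceptance implies solvability.)* Suppose that $\Psi$ accepts $M$. In the one-source version, we first change the unread diagonal entries so that the top $n\times n$ block is invertible. This can be done one entry at a time, since each leading principal minor is an affine function of its last diagonal entry, with the previous minor as slope.

Now use the values (3.1). In the one-source version, invertibility makes both the rounds and the recovered copies possible. The tests (3.2) pass. Modulo the $x_\ell$ with $\ell\ne j$, we have $y_i+M_{ij}y_0=a+M_{ij}b$, so each read can return $[M_{ij}]$. The other instructions follow the accepting run.

*(Solvability implies acceptance.)* Take any successful evaluation, normalized as in Step 3. We do not assume that it has the form (3.1). Every read of entry $(i,j)$ returns a vector of
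$$H=\langle y_i,\ y_0,\ x_\ell\ (\ell\ne j)\rangle,$$
and $\dim H\le n+1$. If two reads of this entry returned different scalars, then $H$ would contain $a$ and $b$. By (3.2), it would also contain $x_j$, and so would have dimension at least $n+2$. This is impossible.

Let $M_{ij}$ be the common value of these reads, and set unread entries to zero. By Step 4, the register gates describe an accepting run of $\Psi$ on $M$. ∎

## 3.3 Multiple Unicast Networks

The construction demands each message many times. We now remove this feature at an additive cost in space. After each test of a message, we replace that message by a new one in all pending gates.

**Lemma 13.** *Consider a circuit of fan-in 2 and space $s$, with one message per test. Suppose each message has exactly one input gate and at least one test. In polynomial time, we can construct a circuit of fan-in 2 and space at most $s+3$ whose network is multiple unicast. The two circuits have successful evaluations over the same fields.*

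*Proof.* Suppose that $x$ has at least two tests, and let $T$ be the first. Let $w_1,\dots,w_r$ be the gates pending just after $T$. Replace $T$ by the following block.

1. A mixing gate $u$ with the arguments of $T$.
2. An input gate for a new message $x'$, and a mixing gate $d\in\langle u,x'\rangle$.
3. A test for $x$ with arguments $d$ and $x'$.
4. Mixing gates $w_i'\in\langle w_i,d\rangle$, for $i=1,\dots,r$.

After the block, use $w_i'$ in place of $w_i$, and let all tests for $x$ name $x'$ instead.

Suppose that the old circuit has a successful evaluation. Put $u=x$ and $d=x'-x$. Adding the right multiple of $d$ to $w_i$ substitutes $x'$ for $x$ in it. Make the same substitution in all later values. No later input gate names $x$, so this is a successful evaluation of the new circuit.

Conversely, take a successful evaluation of the new circuit. The value $u$ does not involve $x'$, so the test in the block forces $u$ to be a nonzero multiple of $x$. Hence $T$ passes, and $d=\alpha x'+\beta x$ with $\beta\ne0$. Some later test names $x'$, which reaches later gates only through $d$. Hence $\alpha\ne0$ as well.

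Let $\pi$ be the linear map that fixes the old messages and sends $x'$ to $-(\beta/\alpha)x$. Then $\pi(d)=0$, so $\pi(w_i')\in\langle w_i\rangle$. Also, $\pi(x')$ is a nonzero multiple of $x$. Keeping the values before the block and applying $\pi$ to those after it gives a successful evaluation of the old circuit.

Repeat until each message has one test. Only original tests are ever replaced. A replacement leaves the number of pending gates unchanged outside its block, and at most $s+3$ gates are pending inside it. So the increases in space do not accumulate. Each block has $O(s)$ gates. ∎

## 3.4 Scalar-Linear Solvability

**Lemma 14.** *Let $\Gamma$ be a CNF formula on $N$ variables. In each of the following cases, we can construct in polynomial time a program that reads only $D$ entries, in positions of our choice:*

1. *$q$ and $\delta>0$ are fixed, and $D\le(1+\delta)N/\log_2q+O(1)$;*
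2. *$D\geq 1$ is fixed, and $q=2^{\lceil N/D\rceil}$.*

*If $\Gamma$ is satisfiable, the program accepts some matrix over $\mathbb F_q$. Otherwise, it accepts no matrix over any field.*

*Proof.* The program guesses a scalar $\theta$ and keeps it. To each variable $X$ we assign an integer polynomial $p_X(\theta,M)$. For each clause $C$, the program asserts that
$$\prod_{X\in C}(1-p_X)\prod_{\neg X\in C}p_X=0.$$
It computes $1-p_X$ by a guess and an assertion. If the program accepts, over any field, then setting $X$ true exactly when $p_X=1$ satisfies every clause. So it suffices to choose the $p_X$ such that, for some $\theta_0\in\mathbb F_q$, the values $p_X(\theta_0,M)$ attain every vector in $\{0,1\}^N$.

In case 1, let $\theta_0$ be a primitive element. Fix $g$ so large that $\beta=\lfloor g\log_2q\rfloor$ satisfies $g\log_2q\le(1+\delta)\beta$. Fix a surjection $\mathbb F_q^g\to\{0,1\}^\beta$. Each of its coordinates is a polynomial whose nonzero coefficients are powers of $\theta_0$. Replace $\theta_0$ by $\theta$, and use one group of $g$ entries for every $\beta$ variables.

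In case 2, let $t=\lceil N/D\rceil$, and let $\theta_0$ generate $\mathbb F_q$ over $\mathbb F_2$. An entry $z$ encodes $t$ variables through the polynomials
$$\sum_{i=0}^{t-1}(\theta^rz)^{2^i},\qquad 0\le r<t.$$
At $\theta=\theta_0$, these are the traces of $\theta_0^rz$. The trace form is nondegenerate, so they give a bijection from $\mathbb F_q$ to $\{0,1\}^t$.

In both cases, $p_X$ is evaluated one term at a time, with repeated squaring in case 2. We need registers only for $\theta$, the clause product, the current sum, the current term and two temporaries. ∎

**Theorem 15.** *Assume SETH, and let $\varepsilon>0$. None of the following algorithms for solvability exists, even for networks with in-degrees and out-degrees at most 2.*

1. *For a fixed field, an $O^*(q^{(1-\varepsilon)\Phi^2})$ algorithm on multiple unicast networks.*
2. *For a fixed field and a fixed $\rho>0$, an $O^*(q^{(1-\varepsilon)k\Phi})$ algorithm on general networks with $k=\lceil\rho\Phi\rceil$.*
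3. *For fixed $k\ge5$ and $\Phi\ge c_0+2$, an $O^*(q^{(k-3)(\Phi-c_0)-\varepsilon})$ algorithm on general networks, with the field given in the input.*

*Proof.* We can raise the cutwidth to any larger value by adding isolated edges that span the whole order.

For part 1, apply case 1 of Lemma 14 with $\delta=\varepsilon$. Take the least $n\geq2$ with $n^2-n\ge D$, and put $h=n$. Place the entries off the diagonal, and apply the one-source version of Theorem 12, followed by Lemma 13. This gives a multiple unicast network with $\Phi^2\le D+O(\sqrt D)$ that is solvable exactly when $\Gamma$ is satisfiable.

For part 2, use the same program and the general version of Theorem 12. Take the least $\Phi$ for which $h=\Phi-c_0$ and $n=\lceil\rho\Phi\rceil-3$ satisfy $h,n\ge2$ and $hn\ge D$. Then $k\Phi\le D+O(\sqrt D)$.

For part 3, put $h=\Phi-c_0$, $n=k-3$ and $D=hn$, and use case 2 of Lemma 14. The field can be constructed in deterministic polynomial time [17].

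In each case, the supposed algorithm decides CNF satisfiability in time $O^*(2^{(1-\delta')N})$ for a constant $\delta'>0$. The computation is in Appendix A.1. ∎

The bottleneck of Step 1 transfers these bounds to the capacity region. They therefore apply to every method of computing it, whether or not it calls a minimum cost oracle.

**Corollary 16.** *Assume SETH. Parts 2 and 3 of Theorem 15 also hold for deciding whether $(1,\dots,1)\in\mathcal C'_l$, with unit capacities. They hold for a $(1+\omega)$-approximate ray oracle as well, even if its running time has an additional factor polynomial in $1/\omega$.*

*Proof.* If the constructed network is solvable, then $(1,\dots,1)\in\mathcal C'_l$. Otherwise, every partial solution serves at most $k-1$ messages. By statement 2 of Theorem 12, the nonempty partial solutions have total weight at most 1. So every point of $\mathcal C'_l$ has coordinate sum at most $k-1$. An approximation with $\omega=1/k$ along $(1,\dots,1)$ distinguishes the two cases. ∎

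**Corollary 17.** *It is NP-hard to decide whether a general network with five messages and cutwidth at most $c_0+2$ is solvable over some finite field.*

*Proof.* Apply Theorem 12 with $h=n=2$ to case 2 of Lemma 14, with $D=4$. ∎

We next show that the tables in [11] cannot be compressed much. The networks in this argument may be exponentially long.

**Theorem 18.** *Fix $F$, $k\ge5$ and $\Phi\ge c_0+2$. Consider general networks with $k$ messages and cutwidth at most $\Phi$, with the edges of one cut numbered. Suppose that a binary summary is computed from the part before the cut, and that the summary and the part after the cut always determine solvability over $F$. Then some summary has at least $q^{(k-3)(\Phi-c_0)}$ bits.*

*Proof.* Let $h=\Phi-c_0$ and $n=k-3$, and fix a primitive element $\theta_0$. For $X\subseteq F^{h\times n}$, write the indicator function of $X$ as $\chi_X(\theta_0,M)$, where $\chi_X$ is an integer polynomial.

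Consider the program that guesses $\theta$, asserts that $\theta$ is a root of the minimal polynomial of $\theta_0$, asserts $\chi_X(\theta,M)=1$, and then asserts $\chi_Y(\theta,M)=1$. The first assertion forces $\theta=\sigma(\theta_0)$ for an automorphism $\sigma$ of $F$. The other two then say that $\sigma^{-1}(M)\in X\cap Y$. So the network of Theorem 12 is solvable exactly when $X\cap Y\ne\emptyset$.

Keep $a,b,c,e,f,y_0,\dots,y_h$ and $[\theta]$ pending to the end, by adding dummy mixing gates. Cut the network just before the computation of $\chi_Y$. The first part depends only on $X$, and the second only on $Y$. Any two different sets $X$ are distinguished by a singleton $Y$. Hence there are at least $2^{q^{hn}}$ different summaries. ∎

## 3.5 A Fixed Number of Messages

When $q$ and $k$ are fixed, we cannot afford three auxiliary messages. Instead, we use all the points of the projective space as colors. Every test in this section names all $k$ messages.

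The circuit starts with the $k$ input gates. A *free gate* is a mixing gate on all of them. For $k\ge2$, to *separate* $u$ and $v$, we create $k-2$ free gates and test that, together with $u$ and $v$, they span $F^k$. This can succeed exactly when $u$ and $v$ are linearly independent.

Create free gates $r_1,\dots,r_P$ and separate every pair. They then represent each one-dimensional subspace exactly once. If $k=1$, let $r_1$ be the input gate. A nonzero vector has *color* $\gamma$ if it lies in $\langle r_\gamma\rangle$, and the zero vector has color 0.

Next, create free gates $y_1,\dots,y_h$. For words over $\{0,\dots,P\}$, write $p\preceq p'$ if $p_i\in\{0,p_i'\}$ for all $i$.

**Lemma 19.** *Let $J\subseteq\{1,\dots,h\}$, and let $U\subseteq\{0,\dots,P\}^J$ be nonempty and upward closed. There is a list of gates whose tests can all be passed exactly when the color word of $(y_i)_{i\in J}$ lies in $U$. Its length depends only on $q$, $k$ and $|J|$, and it uses $O(k)$ additional space.*

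*Proof.* A word lies in $U$ exactly when it is not below any $p\notin U$. So it suffices to enforce, for one such $p$, that the color word is not $\preceq p$. If $k=1$, we test that the message lies in the span of the $y_i$ with $p_i=0$.

Let $k\ge2$. List the pair $(y_i,p_i)$ if $p_i\ne0$, and both $(y_i,1)$ and $(y_i,2)$ if $p_i=0$. Call the resulting list $(u_1,\gamma_1),\dots,(u_L,\gamma_L)$. We must enforce that $u_j\notin\langle r_{\gamma_j}\rangle$ for some $j$.

Put $t_1=r_{\gamma_1}$. For $j=1,\dots,L$, create a mixing gate $t_j'\in\langle t_j,u_j\rangle$ and continue as follows.

- If $j<L$ and $\gamma_{j+1}=\gamma_j$, put $t_{j+1}=t_j'$.
- If $j<L$ and $\gamma_{j+1}\ne\gamma_j$, let $t_{j+1}$ be a free gate. Separate it from $t_j'$ and from each $r_\gamma$ with $\gamma\notin\{\gamma_j,\gamma_{j+1}\}$.
- If $j=L$, separate $t_L'$ from $r_{\gamma_L}$.

Suppose that $u_j\in\langle r_{\gamma_j}\rangle$ for every $j$, and that all tests before the last one pass. By induction, $t_j$ and $t_j'$ lie in $\langle r_{\gamma_j}\rangle$, because the separations leave only the color $\gamma_{j+1}$ for $t_{j+1}$. So the last test fails.

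Now suppose that $u_i\notin\langle r_{\gamma_i}\rangle$. Take $t_j=r_{\gamma_j}$ for $j\le i$. Take $t_i'=u_i$, and $t_j'=t_j$ for $j\ne i$. For $j\ge i$, take $t_{j+1}=r_{\gamma_j}$ whenever $\gamma_{j+1}\ne\gamma_j$. Then $t_j'\notin\langle r_{\gamma_j}\rangle$ for all $j\ge i$, and every test can be passed. ∎

**Theorem 20.** *Assume SETH, and fix $q$, $k\ge1$ and $\varepsilon>0$. On multicast networks with $k$ messages, the minimum cost problem has no $O^*((P+1-\varepsilon)^\Phi)$ algorithm, even with lengths in $\{0,1\}$. If $k\ge2$, solvability has no $O^*((P-\varepsilon)^\Phi)$ algorithm.*

*Proof.* Take a $d$-CNF formula on $N$ variables, with no empty clause, and a large constant $g$. For the minimum cost problem, choose $z$ so that the set $K$ of words in $\{0,\dots,P\}^g$ with exactly $z$ nonzero entries has size at least $(P+1)^g/(g+1)$. For solvability, take $K=\{1,\dots,P\}^g$.

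Let $\beta=\lfloor\log_2|K|\rfloor$, and fix a surjection $K\to\{0,1\}^\beta$. Split the variables into $T=\lceil N/\beta\rceil$ groups of size at most $\beta$. Give each group a block of $g$ gates $y_i$, so that $h=gT$. Use Lemma 19 to enforce the following conditions.

1. The color word of each block lies above a word of $K$.
2. For each clause, some block holding one of its variables lies above a word of $K$ whose assignment satisfies the clause.

Each condition is upward closed and involves at most $gd$ gates. The network therefore has polynomial size, and $\Phi\le gT+O_{q,k}(1)$.

For the minimum cost problem, give length 1 to the first edge out of each $y_i$, and length 0 to all other edges. A satisfying assignment gives a solution of cost at most $zT$. Conversely, in a solution of cost at most $zT$, condition 1 forces each block to equal a word of $K$. Different words of $K$ are incomparable, so condition 2 gives a satisfying assignment. For solvability, condition 1 already forces each block to lie in $K$, and the same conclusion follows.

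Finally, merge the $k$ sources, which are the first $k$ nodes, into one. This gives a multicast network and does not increase $\Phi$. For $k\geq2$, it allows the input gates to take arbitrary values. This is harmless, because we deduced the conditions only from the mixing gates and the independence tests.

Appendix A.2 shows that, for a choice of $g$ independent of $d$, either supposed algorithm contradicts SETH. ∎

## 3.6 Examples

We illustrate a read over $\mathbb F_3$ with $n=2$. Let $y_0=b-x_1-x_2$ and $y_1=a+2x_1+x_2$. The space $\langle y_1,y_0,x_2\rangle$ contains
$$y_1+2y_0+x_2=a+2b,$$
and contains no other vector of the form $a+tb$. So every read of $M_{11}$ returns 2. The edge carrying $y_1$ continues unchanged and can be read again.

Table 2 compares the base in [11] with the bases given by Theorems 6 and 20.

*Table 2. Bases of the exponential in $\Phi$. The last two columns are optimal under SETH.*

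| $q$ | $k$ | Algorithm of [11] | Minimum cost | Solvability |
|---|---|---|---|---|
| 2 | 1 | 4 | 2 | polynomial time |
| 2 | 2 | 16 | 4 | 3 |
| 2 | 3 | 64 | 8 | 7 |
| 3 | 2 | 81 | 5 | 4 |

## 3.7 Discussion and Conclusion

We showed that the factor 2 in the exponent of Kim's algorithm can be removed, and that under SETH the remaining exponent $k\Phi$ is correct to first order on general networks. For fixed $q$ and $k$, we found the exact base. With one source per message, the number of messages drops out of the exponent, which becomes $(1+o(1))\Phi^2$. Restricting further to one receiver per message does not lower it.

Our algorithms take the topological order as given. Our lower bounds hold when the order is supplied, so they also apply to the minimum cutwidth over all topological orders. They apply as well to the pathwidth and treewidth of the underlying graph, which are at most the cutwidth.

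Three problems remain open. We have not determined the optimal exponent for multicast networks when $k$ grows with $\Phi$. We have not determined it for the region $\mathcal C'_l$ of a multiple unicast network, since Lemma 13 does not preserve the common bottleneck. Finally, our bounds concern scalar-linear codes, and we do not know the corresponding exponents for nonlinear codes over a fixed alphabet.

# Appendix A. Computations

## A.1 Computation in Theorem 15

We may assume that $\varepsilon<1$. In parts 1 and 2, we have $D\log_2q\le(1+\varepsilon)N+O(1)$. Up to polynomial factors, the supposed running time is at most
$$q^{(1-\varepsilon)(D+O(\sqrt D))}\le 2^{(1-\varepsilon^2)N+O(\sqrt N)}.$$
In part 3, $D$ is a constant, and the time is
$$q^{D-\varepsilon}=O\big(2^{(1-\varepsilon/D)N}\big).$$
Neither saving depends on the clause size, so each contradicts SETH.

## A.2 Computation in Theorem 20

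Let $b=P+1$ for the minimum cost problem and $b=P$ for solvability. We may assume that $b-\varepsilon>1$. In both cases,
$$\beta\ge g\log_2b-\log_2(g+1)-1.$$
Hence there are $g$ and $\delta>0$, depending only on $b$ and $\varepsilon$, such that $g\log_2(b-\varepsilon)\le(1-\delta)\beta$. Since $\Phi\le gN/\beta+O(1)$, we get
$$(b-\varepsilon)^\Phi=O\big(2^{(1-\delta)N}\big)$$
for every fixed clause size $d$. This contradicts SETH.
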